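\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Sp}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{On the ionization of Coulomb eigenstates\\ by every nonzero integrable dipole pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonrelativistic atom, ion or molecule with Coulomb interactions and at most one fixed nucleus, driven by a spatially uniform electric field. We prove that every nonzero $L^1$ pulse of finite duration sends every nonzero finite sum of eigenstates to a state whose energy distribution has unbounded support. The system therefore ionizes or dissociates with positive probability. This gives an obstruction to exact controllability which, unlike that of Ball--Marsden--Slemrod, names the unattainable states and does not depend on a choice of function space.
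\end{abstract}

\section{INTRODUCTION}

\subsection{Coulomb systems in an electric field}

Let $N\geq 2$ particles in $\R^3$ have masses $m_i>0$ and charges $e_i\in\R$. After removal of the center of mass, their configuration space is $X=\{x\in(\R^3)^N\mid \sum m_ix_i=0\}$, with the norm $|x|^2=\sum 2m_i|x_i|^2$. We also allow one particle to be infinitely heavy. It is then fixed at the origin, and $X=(\R^3)^{N-1}$ carries the mass norm of the other particles. In a uniform electric field $u(t)\in\R^3$ the wave function solves
\begin{equation}\label{EQ_phys}
i\dot\psi=H\psi-u(t)\cdot\sum_i e_ix_i\,\psi,\qquad H=-\Delta+\sum_{i<j}\frac{e_ie_j}{|x_i-x_j|}.
\end{equation}
We use a geometric form of this bilinear system, which is inherited by subsystems:
\begin{equation}\label{EQ_main}
i\dot\psi=\big(H+f(t)\cdot x\big)\psi,\qquad \psi(0)=\psi_0 .
\end{equation}

\begin{assumption}\label{ASS}
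The space $X$ is Euclidean of finite dimension $n$, and
\begin{enumerate}
\item[1)] $H=-\Delta+V$ with $V(x)=\sum_j c_j/|\pi_jx|$, where the $c_j$ are real and the $\pi_j$ are the orthogonal projections onto finitely many distinct three-dimensional subspaces $Y_j$ of $X$;
\item[2)] $f$ belongs to $L^1([0,T],X)$.
\end{enumerate}
\end{assumption}

The operator $H$ is self-adjoint on $H^2(X)$ and bounded below. Set
\begin{equation}\label{EQ_pq}
p(t)=\int_0^tf(s)\dd s,\qquad q(t)=-2\int_0^tp(s)\dd s .
\end{equation}
The function $e^{ip(t)\cdot x}\psi(t)$ evolves under $(-i\nabla-p(t))^2+V$, an absolutely continuous family of self-adjoint operators with domain $H^2$. Kato's theorem \cite{Kato} thus gives the following.

\begin{proposition}
Under Assumption \ref{ASS}, equation \eqref{EQ_main} has a unique unitary propagator $\Upsilon^f_{t,0}$ on $L^2(X)$ such that, for $\psi_0$ in $H^2$, the map $t\mapsto e^{ip(t)\cdot x}\Upsilon^f_{t,0}\psi_0$ belongs to $C([0,T],H^2)\cap C^1([0,T],L^2)$.
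\end{proposition}

\begin{definition}
A vector $\psi$ has \emph{bounded energy} if $\one_{(\lambda,+\infty)}(H)\psi=0$ for some real $\lambda$. Equivalently, there is $C$ such that $\psi\in D(H^j)$ and $\|H^j\psi\|\leq C^{j+1}$ for all $j\geq0$.
\end{definition}

We can now state the main theorem.

\begin{thm}\label{THM_main}
Let Assumption \ref{ASS} hold with $n\geq1$, and let $\psi_0\neq0$ be a finite sum of eigenfunctions of $H$. If $\Upsilon^f_{T,0}\psi_0$ has bounded energy, then there is an index $j$ such that $c_j<0$ and $\pi_jf=0$ almost everywhere.
\end{thm}

The eigenvalues may be degenerate, embedded in the continuous spectrum, or located at thresholds. For system \eqref{EQ_phys}, write $\Upsilon^u_{t,0}$ for the propagator and $\mathcal H_{\rm pp}$ for the closed span of the eigenfunctions of $H$. The attainable set is
$$
\mathcal A(\psi_0)=\{\Upsilon^u_{T,0}\psi_0\mid T\geq0,\ u\in L^1([0,T],\R^3)\}.
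$$

\begin{corollary}\label{COR}
Consider system \eqref{EQ_phys}, and let $\psi_0\ne0$ be a finite sum of eigenfunctions. For every $u\neq0$ in $L^1([0,T],\R^3)$,
$$
\one_{(\lambda,+\infty)}(H)\,\Upsilon^u_{T,0}\psi_0\neq0\qquad\text{for every }\lambda\in\R .
$$
In particular the ionization probability $\operatorname{dist}(\Upsilon^u_{T,0}\psi_0,\mathcal H_{\rm pp})^2/\|\psi_0\|^2$ is positive, and
$$
\mathcal A(\psi_0)\cap\mathcal H_{\rm pp}=\{e^{-itH}\psi_0\mid t\geq0\}.
$$
\end{corollary}

\begin{proof}
The pair $(i,j)$ corresponds to the subspace $\{x_i=x_j\}^\perp$. The projection of $f$ on this subspace vanishes exactly when $(e_i/m_i-e_j/m_j)u=0$. For an attractive pair this forces $u=0$, so Theorem \ref{THM_main} gives the first assertion. All eigenvalues of $H$ are negative (Section \ref{SEC_comm}), so every vector of $\mathcal H_{\rm pp}$ has bounded energy.
\end{proof}

Here ionization includes the dissociation of a molecule. Since the corollary holds on all of $L^2(X)$, it holds for any spin and statistics. We do not treat several fixed nuclei or infinite superpositions as initial states, and we give no explicit lower bound on the probability.

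\subsection{Obstructions to exact controllability}

The classical obstruction in bilinear control is topological.

\begin{thm}[\cite{BMS} for $L^r$ controls with $r>1$, \cite{BCC} for $L^1$ controls]\label{THM_BMS}
Let $A$ generate a $C^0$-semigroup on a Banach space and let $B$ be bounded. The states of $\dot\psi=A\psi+u(t)B\psi$ attainable from a given point with locally integrable controls can be covered by countably many compact sets.
\end{thm}

There are versions for the unit sphere \cite{Turinici}, for some unbounded control operators \cite{BCC2}, and for controls that are arbitrary bounded potentials on $\R^d$ \cite{Lampart}. They exclude exact controllability through Baire's theorem, so they exhibit no unattainable state. In particular they do not decide whether one eigenstate can be steered to another, a point raised in \cite[Section V-A]{BCS}.

The conclusion also depends on the space. A particle in a one-dimensional box is locally exactly controllable in a smaller Sobolev space \cite{BL}, and a uniform field steers it exactly between eigenstates \cite{BeC}. Recent works obtain exact controllability in small time on the circle, with suitable control potentials \cite{BDR,Ner}. In the presence of continuous spectrum, approximate steering to an eigenstate is proved in \cite{Mir} for a class of decaying potentials.

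Corollary \ref{COR} shows that no change of space helps for system \eqref{EQ_phys}. If $\psi_0$ and $\psi_1$ are orthonormal eigenfunctions, then $\psi_0\cos\varepsilon+\psi_1\sin\varepsilon$ is not attainable from $\psi_0$ for any $\varepsilon\in(0,\pi/2]$. Hence local exact controllability around $\psi_0$ fails in every normed space containing both functions, whatever the time and the size of the controls.

Earlier rigorous results on ionization include bounds which are effective for short or intense pulses \cite{FKS,FFS}, the limit of large amplitude \cite{FPS}, and the large time limit for a class of periodic forcings \cite{CLT}. To our knowledge, positivity of the ionization probability for every pulse is new even for hydrogen. At first order in $u$ it reflects the fact that the Fourier transform of a pulse cannot vanish on a half-line. That argument does not exclude cancellations between the terms of the Dyson expansion.

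We look instead at the wave function far from the origin. If the final state had bounded energy, the tail of the solution would contain a solution of the same kind for a smaller subsystem. By induction one arrives at two particles, and there the tail records all the multipole moments of the path $q$. The induction would stop if the tail described only the simultaneous escape of all the particles. The next result excludes this.

\begin{thm}\label{THM_decay}
Let $H$ satisfy Assumption \ref{ASS} with $n>3$, and let $\psi\ne0$ be an eigenfunction with eigenvalue $E$. Then $e^{\beta|x|}\psi\notin L^2$ for some $\beta<\sqrt{-E}$.
\end{thm}

For $N$-body Coulomb systems it is known that the decay rate $\alpha$ satisfies $\alpha\leq\sqrt{-E}$ and that $E+\alpha^2$ is a threshold \cite{FH,FHHH}. Sharp rates are known for positive ground states \cite{CS}. What we need is the strict inequality, for every eigenfunction.

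\subsection{Content}

Section \ref{SEC_basic} collects standard facts. Theorem \ref{THM_decay} is proved in Section \ref{SEC_decay}. Section \ref{SEC_weights} compares weighted norms along a trajectory whose endpoints have bounded energy. Section \ref{SEC_two} treats two particles, and Section \ref{SEC_proof} carries out the induction.

\section{BASIC FACTS ABOUT COULOMB HAMILTONIANS}\label{SEC_basic}

\subsection{Notations}

The norm $\|\cdot\|$ is that of $L^2$, and inner products are antilinear in the first argument. We write $x=r\omega$, with $\omega$ in the unit sphere $\Sp$, and $V=W(\omega)/r$. The nonnegative Laplacian of $\Sp$ is $\Lambda$, and $\nabla_\perp$ is the part of the gradient orthogonal to $\omega$.

The cutoff $\chi$ is a smooth nonincreasing function of the modulus of its argument, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The weight $\rho$ is a smooth convex function of $r$, equal to $3/2$ for $r\leq1$ and to $r$ for $r\geq2$.

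Hardy's inequality gives $\|Vv\|\leq C\|\nabla v\|$, and hence $\|Wh\|_{L^2(\Sp)}\leq C\|h\|_{H^1(\Sp)}$. It follows that
\begin{equation}\label{EQ_sphere}
\int_{|x|=r}|V||v|^2\leq\int_{|x|=r}\big(|\nabla_\perp v|^2+C|v|^2\big)\qquad(r\geq1).
\end{equation}
It also follows that the $H^2$ norm of $v$ on a unit ball is bounded by the $L^2$ norms of $v$ and $Hv$ on the doubled ball, uniformly in the center. Thus bounds on $e^Fv$ and $e^FHv$ in $L^2$, with $F$ Lipschitz, pass to the first two derivatives of $v$.

\subsection{Commutators}\label{SEC_comm}

Let $F$ be smooth and real, with bounded derivatives of every positive order. Then
$$
H_F:=e^FHe^{-F}=A_F+B_F,\qquad A_F=H-|\nabla F|^2,\qquad B_F=2\nabla F\cdot\nabla+\Delta F .
$$
Here $A_F$ is symmetric, $B_F$ is antisymmetric, and $\|v\|_{H^2}\leq C(\|H_Fv\|+\|v\|)$ on $H^2$. If $F$ is radial, integration by parts and the identity $x\cdot\nabla V=-V$ give, for $v\in H^2$,
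\begin{equation}\label{EQ_comm}
2\Re\langle Hv,B_Fv\rangle=\int 4F''|\partial_rv|^2+\frac{F'}{r}\big(4|\nabla_\perp v|^2+2V|v|^2\big)-(\Delta^2F)|v|^2 .
\end{equation}
For such $F$ we put
$$
\mathcal C_F(v):=2\Re\langle A_Fv,B_Fv\rangle=2\Re\langle Hv,B_Fv\rangle+4\int F''F'^2|v|^2 .
$$
For real $E$ we then have
\begin{equation}\label{EQ_square}
\begin{aligned}
\|(H_F-E)v\|^2&=\|(A_F-E)v\|^2+\|B_Fv\|^2+\mathcal C_F(v),\\
\|H_F^*v\|^2&=\|H_Fv\|^2-2\mathcal C_F(v).
\end{aligned}
\end{equation}

Take $F=\chi(r/R)r^2$ in \eqref{EQ_comm} and let $R\to\infty$. This gives the virial theorem: if $Hv=Ev$, then $E\|v\|^2=-\|\nabla v\|^2$. So for $n\geq1$ the eigenvalues are negative, and they can exist only if some $c_j$ is negative.

\subsection{Subsystems}

Let $\mathcal Y$ be the finite family made of $\{0\}$, $X$, and all sums of spaces $Y_j$. For $Y\in\mathcal Y$, let $\pi_Y$ be the orthogonal projection onto $Y$, and write $x=(y,z)\in Y\times Y^\perp$. Let $V^Y$ be the sum of the terms of $V$ with $Y_j\subset Y$. The operator $H^Y=-\Delta_y+V^Y$ and the force $\pi_Yf$ satisfy Assumption \ref{ASS} on $Y$. For $Y=\{0\}$ we have $L^2(Y)=\mathbf C$ and $H^Y=0$.

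\begin{definition}
A sequence $(v_k)$ bounded in $H^2(X)$ \emph{visits} $Y$ if $\limsup_k\|\one_{|y|\leq R}\,v_k\|>0$ for some $R$.
\end{definition}

\begin{lemma}\label{LEM_inter}
If $(v_k)$ is bounded in $H^2$ and visits no member of $\mathcal Y$ strictly containing $Y$, then $\one_{|y|\leq R}(V-V^Y)v_k\to0$ in $L^2$ for every $R$.
\end{lemma}

\begin{proof}
Let $Y_j\not\subset Y$. As $Y+Y_j$ is not visited, $\chi(y/R)\chi(\pi_jx/R')v_k$ tends to $0$ in $L^2$, hence in $H^1$. By Hardy's inequality its product with $|\pi_jx|^{-1}$ tends to $0$. The region $|\pi_jx|\geq R'$ contributes $O(1/R')$, and $R'$ is arbitrary.
\end{proof}

The next statement is part of the Balslev--Combes theorem \cite{BaC}. We recall its proof in the present setting.

\begin{proposition}\label{PRO_BC}
If $0\leq\Im\theta<\pi/2$ and $\Im\zeta>0$, then $H(\theta)-\zeta$ is invertible, where $H(\theta)=-e^{-2\theta}\Delta+e^{-\theta}V$.
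\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. For $Y\neq X$, the operator $H^Y(\theta)-e^{-2\theta}\Delta_z-\zeta$ is invertible. This follows by Fourier transform in $z$, from the induction hypothesis at bounded frequencies and from coercivity at large ones.

Let $v_k\rightharpoonup0$ in $H^2$ with $(H(\theta)-\zeta)v_k\to0$. If $v_k\not\to0$ in $L^2$, choose a maximal visited $Y$. Then $Y\neq X$, and Lemma \ref{LEM_inter} gives $\limsup\|\chi(y/R)v_k\|\leq C/R$ for all large $R$, a contradiction. Hence $H(\theta)-\zeta$ is semi-Fredholm for $\Im\zeta>0$. It is invertible at $\zeta=i-e^{-2\theta}R$ for large $R$, so the spectrum in the upper half-plane is discrete.

Real shifts of $\theta$ are implemented by unitary dilations. By analytic perturbation theory, discrete eigenvalues are therefore locally independent of $\theta$. For fixed $\zeta$, the set of $\theta$ in the strip for which $\zeta$ is in the spectrum is thus open and closed. It does not contain $0$, so it is empty.
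\end{proof}

\section{DECAY OF EIGENFUNCTIONS}\label{SEC_decay}

After a dilation we may take $E=-1$. If Theorem \ref{THM_decay} failed, there would be a nonzero $\psi$ with
\begin{equation}\label{EQ_hyp}
H\psi=-\psi,\qquad e^{\beta r}\psi\in L^2\quad\text{for all }\beta<1,
\end{equation}
and some $c_j$ would be negative. The two propositions of this section exclude this.

\subsection{Faster decay near an attractive collision}

\begin{proposition}\label{PRO_fast}
Assume \eqref{EQ_hyp}, $n>3$ and $c_1<0$. Then $e^{\beta r}\psi\in L^2(\Gamma)$ for some $\beta>1$ and some nonempty open cone $\Gamma$.
\end{proposition}

\begin{proof}
Write $x=(y,z)\in Y_1\times Y_1^\perp$ and $Z=-c_1>0$. The spaces $Y_j^\perp$ are distinct and have the same positive dimension. So there is a unit vector $\omega_0\in Y_1^\perp$ which lies in no other $Y_j^\perp$. In a cone around $\omega_0$,
$$
V=-Z/|y|+I,\qquad I\text{ smooth and homogeneous of degree }-1 .
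$$
The weighted inequalities below are computed for smooth compactly supported functions. By truncation and mollification they extend to the functions to which we apply them, all of which decay in $H^2$ faster than any power.

\emph{Step 1: linear weights.} Let $\omega'$ be a unit vector of $Y_1^\perp$ close to $\omega_0$. Put $t=\omega'\cdot x$ and $F=\beta t-M\log t$, with $1/2\leq\beta<1$. The derivative $\partial_t=\omega'\cdot\nabla$ commutes with $Z/|y|$. For $v$ supported in a narrow cone around $\omega_0$, we get
$$
\|(H_F+1)v\|^2\geq2\Re\langle A_Fv,B_Fv\rangle=\int4F''|\partial_tv|^2+\big(4F'^2F''-F''''-2F'\partial_tI\big)|v|^2 .
$$
Since $F''=M/t^2$ and $\partial_tI=O(t^{-2})$, the right side is at least $\|v/t\|^2$ if $M$ is fixed large and $v$ is supported far from the origin.

Cut $\psi$ off to such a region, obtaining $\tilde\psi$, which equals $\psi$ far out in a smaller cone. For $\omega'$ close enough to $\omega_0$, the function $(H+1)\tilde\psi$ is supported in the union of a bounded set and a set $\{t\leq(1-c)r\}$ with $c>0$. By \eqref{EQ_hyp}, $e^t(H+1)\tilde\psi$ is bounded in $L^2$, uniformly in $\omega'$. Taking $v=e^F\tilde\psi$ and letting $\beta\uparrow1$ gives $\|r^{-M-1}e^{\omega'\cdot x}\tilde\psi\|\leq C$. We integrate the square of this bound over $\omega'$ in a small cap of the unit sphere of $Y_1^\perp$. This yields, for some $M'$ and some open cone $\Gamma_0\ni\omega_0$,
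\begin{equation}\label{EQ_flat}
\rho^{-M'}e^{|z|}\psi\in L^2(\Gamma_0).
\end{equation}

\emph{Step 2: parabolic coordinates.} Let $d=n-1$. For $a>0$ and $b\in\omega_0^\perp\simeq\R^d$, write
$$
x=\tfrac12(a^2-|b|^2)\,\omega_0+ab,\qquad\text{so that}\qquad r=\tfrac12(a^2+|b|^2),\quad y=a\,\pi_1b .
$$
In these coordinates, $a^{(d-1)/2}\,2r(H+1)\,a^{-(d-1)/2}$ is the operator $P=-\partial_a^2+a^2+K(a)$, where
$$
K(a)=-\Delta_b+|b|^2+\frac{\Lambda_b+(d-1)(d-3)/4}{a^2}-\frac{Z(a+|b|^2/a)}{|\pi_1b|}+J(b/a).
$$
Here $\Lambda_b\geq0$ is the angular Laplacian in $b$, and $J=2rI$ is a smooth function of $b/a$ near $0$. In the rest of the proof, norms are taken in $L^2(\mathrm da\,\mathrm db)$.

Let $\delta\leq1/4$ be small and then $a_0$ large. Let $g$ be $a^{(d-1)/2}\psi$ times a cutoff supported in $\{|b|\leq\delta a,\ a\geq a_0\}\subset\Gamma_0$ and equal to $1$ on $\{|b|\leq\delta a/2,\ a\geq a_0+1\}$. Outside a bounded set, $r\geq(1+\delta^2/4)a^2/2$ on the support of $Pg$. Hence
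\begin{equation}\label{EQ_err}
e^{(1+c)a^2/2}Pg\in L^2\qquad\text{for some }c=c(\delta)>0 .
\end{equation}

We claim that
\begin{equation}\label{EQ_apriori}
e^{a^2/2-\varepsilon a^{3/4}}g\in L^2\qquad\text{for every }\varepsilon>0 .
\end{equation}
Fix a large number $R$. Where $|\pi_1b|\leq2Ra^{1/3}$ we have
$$
a^2/2\leq r\leq|z|+|y|^2/r\leq|z|+8R^2a^{2/3}.
$$
In this region \eqref{EQ_apriori} follows from \eqref{EQ_flat}, and it holds for the derivatives of $g$ as well. Therefore $g_1=(1-\chi(\pi_1b/(Ra^{1/3})))g$ satisfies $e^{a^2/2-\varepsilon a^{3/4}}Pg_1\in L^2$ for every $\varepsilon>0$. On the support of $g_1$, the potential in $K(a)$ is at least $(R^2-2Z/R)a^{2/3}-C\geq1$. Thus $\Re\langle Pg_1,e^{2F}g_1\rangle\geq\|e^Fg_1\|^2$ for $F=\beta a^2/2-\varepsilon a^{3/4}$ with $1/2\le\beta<1$ and $\varepsilon\le1$, because $|F'|\leq a$. So $\|e^Fg_1\|\leq\|e^FPg_1\|$, and letting $\beta\uparrow1$ proves \eqref{EQ_apriori}.

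\emph{Step 3: a Carleman inequality.} This step is an elliptic counterpart of Poon's monotonicity formula for the heat equation \cite{Poon}. Let $\nu(a)$ satisfy $|\nu^{(j)}|\leq a^{2-j}/10$ for $0\leq j\leq3$ and $a\geq a_0$. Define $F$ by $F'=\sqrt{a^2+\nu}$ and $F(a_0)=0$. Then $F''>0$, and $\mu=2F'/a$ lies in $[1,3]$. We have
$$
e^FPe^{-F}=A+(2F'\partial_a+F''),\qquad A=-\partial_a^2+K-\nu .
$$
Expanding the square gives
$$
\|e^FPe^{-F}v\|^2\geq\|Av\|^2+\langle v,\mu(a\nu'-aK')v\rangle-C\|v\|^2 .
$$
For $0\leq\vartheta\leq3/4$ we also have
$$
\|Av\|^2\geq\vartheta\Re\langle Av,\mu v\rangle-C\|v\|^2\geq\vartheta\langle v,\mu(K-\nu)v\rangle-C\|v\|^2 .
$$
The differential terms in $\vartheta K-aK'$ are nonnegative. Its Coulomb term is
$$
\frac{Z}{|\pi_1b|}\Big((1-\vartheta)a-(1+\vartheta)\frac{|b|^2}{a}\Big)\geq\frac{Za}{8|b|}\qquad\text{for }|b|\leq a/4 .
$$
For $v$ supported in $\{|b|\leq\delta a,\ a\geq a_0\}$ we conclude that
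\begin{equation}\label{EQ_carl}
\|e^FPe^{-F}v\|^2\geq\int\mu\Big(a\nu'-\vartheta\nu+\vartheta|b|^2+\frac{Za}{8|b|}-C_0\Big)|v|^2,
\end{equation}
where $C_0$ does not depend on $\nu$, $\vartheta$, on small $\delta$, or on $a_0\geq1$. We choose $\delta$ so that $Z/(8\delta)\geq C_0+1$.

First take $\vartheta=3/4$ and $\nu=a^{1/2}-\varepsilon a^{3/4}$, with $0<\varepsilon\leq1$. Then $a\nu'-\vartheta\nu=-a^{1/2}/4$, while $\vartheta|b|^2+Za/(8|b|)\geq c'a^{2/3}$ with $c'>0$. So the bracket in \eqref{EQ_carl} is at least $1$ if $a_0$ is large. Moreover $F=a^2/2+a^{1/2}-\frac23\varepsilon a^{3/4}+O(1)$, so \eqref{EQ_apriori} allows $v=e^Fg$. Letting $\varepsilon\downarrow0$ and using \eqref{EQ_err}, we get $e^{a^2/2+\sqrt a}g\in L^2$.

Next take $\vartheta=0$ and $\nu=\varepsilon a^2/(1+a^2/L)$, with $\varepsilon>0$ small and fixed. Since $\nu'\geq0$, the bracket is again at least $1$. For fixed $L$ we have $F=a^2/2+O(\log a)$, so $v=e^Fg$ is allowed. Letting $L\to\infty$ and using \eqref{EQ_err}, we get $e^{\sqrt{1+\varepsilon}\,a^2/2}g\in L^2$. The proposition follows, with $\Gamma=\{|b|<\delta'a\}$ and $\delta'$ small.
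\end{proof}

\subsection{No faster decay in an open cone}

\begin{proposition}\label{PRO_cone}
Assume \eqref{EQ_hyp} and $n>3$. If $e^{\beta r}\psi\in L^2(\Gamma)$ for some $\beta>1$ and some nonempty open cone $\Gamma$, then $\psi=0$.
\end{proposition}

\begin{proof}
We continue analytically the Laplace transform of $\psi$ in the variable $r$. The continuation follows the idea of Zerner's theorem \cite{Zerner}.

\emph{Step 1: the transformed equation.} The function $g(r)=r^{(n-1)/2}\psi(r\,\cdot)$ solves
$$
r^2(g''-g)=(\Lambda+c_*+rW)g,\qquad c_*=(n-1)(n-3)/4 .
$$
Its transform $G(s)=\int_0^\infty e^{sr}g(r)\dd r$ is holomorphic for $\Re s<1$, with values in $H^2(\Sp)$. It is bounded for $\Re s\leq0$ and tends to $0$ as $s\to-\infty$. Since $\psi\in H^2$, the functions $rg$ and $(r^2g)'$ vanish at $r=0$, and we get $((s^2-1)G)''=(\Lambda+c_*)G+WG'$. Put $\mathcal L=(s^2-1)\partial_s^2-W\partial_s-\Lambda$. Differentiating $j$ times gives
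\begin{equation}\label{EQ_rec}
\mathcal LG^{(j)}=-2(j+2)s\,G^{(j+1)}-\big((j+2)(j+1)-c_*\big)G^{(j)} .
\end{equation}

\emph{Step 2: an elliptic estimate along rays.} Let $s_0=|s_0|e^{i\vartheta}\neq0$, where either $0<\vartheta<\pi/2$, or $\vartheta=0$ and $s_0>1$. We claim that there are $\ell,C>0$ such that
\begin{equation}\label{EQ_ell}
\|\partial_s^2U\|+\|\Lambda U\|\leq C(\|\mathcal LU\|+\|U\|)
\end{equation}
for every smooth $H^2(\Sp)$-valued function $U$ compactly supported in a segment $I$ of direction $e^{i\vartheta}$ inside the disc $|s-s_0|<3\ell$. The norms are those of $L^2(I\times\Sp)$.

Freeze the coefficient $s^2-1$ at $\zeta=s_0^2-1$ and take the Fourier transform along $I$. With $\varphi=\pi/2-\vartheta$ and $Q=e^{-2i\varphi}R^{-2}\Lambda\pm e^{-i\varphi}R^{-1}W$, it suffices to prove, for large $R$ and $h\in H^2(\Sp)$, that
$$
\|h\|+R^{-2}\|\Lambda h\|\leq C\|(Q-\zeta)h\| .
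$$
Hardy's inequality on $\Sp$ already gives
\begin{equation}\label{EQ_Q}
R^{-2}\|\Lambda h\|+R^{-1}\|Wh\|\leq C(\|(Q-\zeta)h\|+\|h\|),
\end{equation}
so only $\|h\|$ has to be estimated. If $\vartheta=0$, then $\zeta>0$ and $-\Re\langle h,(Q-\zeta)h\rangle\geq\zeta\|h\|^2$. Otherwise $\Im\zeta>0$. We then apply Proposition \ref{PRO_BC}, with potential $\pm V$ and $\theta=i\varphi$, to the function $r^{-(n-1)/2}\chi((r-R)/\sqrt R)h(\omega)$. Together with \eqref{EQ_Q}, this gives
$$
\|h\|\leq C\|(Q-\zeta)h\|+CR^{-1/2}\|h\| .
$$
The claim follows.

If $|s_0|$ is large and its argument is arbitrary, we use the variable $\sigma=s/s_0$. Then $\mathcal L=(\sigma^2-s_0^{-2})\partial_\sigma^2-s_0^{-1}W\partial_\sigma-\Lambda$ is a small perturbation of $\partial_\sigma^2-\Lambda$ near $\sigma=1$. So \eqref{EQ_ell} holds in this variable on real segments near $1$, with $\ell$ and $C$ independent of $s_0$. The right side of \eqref{EQ_rec} keeps its form.

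\emph{Step 3: a uniform radius of convergence.} Suppose that $G$ has been continued to a neighborhood of a closed segment $I_0$ of length $4\ell$ on which \eqref{EQ_ell} holds. Fix an integer $k\geq2$. For $j\leq k$, let $I_j$ be the concentric segment of length $4\ell-2\ell j/k$, and let $N_j=\|G^{(j)}\|_{L^2(I_j\times\Sp)}$.

For $j\leq k-2$, take a cutoff $\eta$ supported in $I_{j+1}$ and equal to $1$ on $I_{j+2}$, with $\eta'=O(k)$ and $\eta''=O(k^2)$. Apply \eqref{EQ_ell} and \eqref{EQ_rec} to $U=\eta^2G^{(j)}$. The commutator term containing $W$ is at most
$$
Ck\|(\Lambda+1)^{1/2}\eta G^{(j)}\|\leq Ck\|(\Lambda+1)U\|^{1/2}N_j^{1/2}.
$$
After absorbing it, we obtain
$$
N_{j+2}+\|\Lambda G^{(j)}\|_{L^2(I_{j+2}\times\Sp)}\leq C(kN_{j+1}+k^2N_j).
$$
Hence $N_k\leq(Ck)^k(N_0+N_1)$. By the Sobolev embedding on a segment, the Taylor series of $G$ at the midpoint of $I_0$ converges in $H^2(\Sp)$ on a disc whose radius does not depend on the position of $I_0$. On half this disc, $G$ and $G'$ are bounded by a constant times their $L^2$ norms on $I_0\times\Sp$.

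\emph{Step 4: continuation.} For large $|s|$, each use of Step 3 in the variable $\sigma$ extends $G$ through a fixed angle and multiplies its bound by a fixed constant. Starting from the negative axis, finitely many steps continue $G$ as a bounded function to a neighborhood of $\{|s|\geq R,\ \Im s\geq0\}$ for some $R$.

Let $\vartheta_*$ be the infimum of the angles $\vartheta>0$ such that $G$ continues to the sector $\vartheta<\arg s<\pi$. We have just seen that $\vartheta_*<\pi/2$. Suppose $\vartheta_*>0$, and let $s_0\ne0$ lie on the ray of angle $\vartheta_*$. Apply Step 3 to segments parallel to this ray, inside the sector, with midpoints tending to $s_0$. This continues $G$ to a disc around $s_0$. We already have a continuation near $0$, and in a wider sector near infinity. By compactness $G$ continues to a larger sector, which is a contradiction. Thus $\vartheta_*=0$.

The same argument, with $\vartheta=0$, continues $G$ from above across $(1,+\infty)$. By complex conjugation there is also a continuation to the lower half-plane and across $(1,+\infty)$ from below, bounded at infinity.

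Now restrict $G(s)$ to $\Omega=\Gamma\cap\Sp$. By hypothesis this restriction is holomorphic for $\Re s<\beta$. Its two continuations therefore agree on $(1,\beta)$, and hence on $(1,+\infty)$. So it is a bounded entire function tending to $0$ at $-\infty$, and it vanishes. Thus $\psi=0$ on $\Gamma$. Finally $\psi$ is real analytic on the connected set $X\setminus\bigcup_jY_j^\perp$, so $\psi=0$.
\end{proof}

Propositions \ref{PRO_fast} and \ref{PRO_cone} prove Theorem \ref{THM_decay}.

\section{WEIGHTED ESTIMATES}\label{SEC_weights}

\subsection{States of bounded energy}

\begin{definition}
A family of smooth radial functions $F$ is \emph{admissible} if each $F$ is nondecreasing in $r$, vanishes for $r\leq1$, and satisfies
$$
|\partial^\gamma F|\leq K_\gamma\,m\,(m+r)^{-|\gamma|}\qquad\text{for every multi-index }\gamma\neq0 .
$$
The integer $m\geq1$ may depend on $F$, but the constants $K_\gamma$ may not.
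\end{definition}

For such a family, $\nabla F$ is uniformly bounded and the higher derivatives are $O(1/\rho)$. By \eqref{EQ_comm},
\begin{equation}\label{EQ_CF}
|\mathcal C_F(v)|\leq C\int\frac{|\nabla v|^2+(1+|V|)|v|^2}{m+r}.
\end{equation}

The following Bernstein inequality is uniform in $m$. Its proof adapts the classical log-convexity of $j\mapsto\|A^jv\|$ for a normal operator $A$.

\begin{lemma}\label{LEM_bern}
Fix $\lambda>0$ and an admissible family. There is $C$ such that
$$
\|e^FH\psi\|+\|e^F\psi\|_{H^2}\leq C\|e^F\psi\|
$$
for every $F$ in the family and every $\psi$ in the range of $\one_{[-\lambda,\lambda]}(H)$ with $e^F\psi\in L^2$.
\end{lemma}

\begin{proof}
Replacing $F'$ by $\chi(r/L)F'$, with $L\geq m$, gives another admissible family. Since we can let $L\to\infty$ at the end, we may assume that $F$ is bounded.

We start with a rough bound. Let $w_l=e^F(1+r^2/m^2)^{-l/2}$. There is an integer $l_0\leq Cm$ with $w_{l_0}\leq C^m$, and $|\nabla w_l|+|\Delta w_l|\leq Cw_{l+1}$ for $0\leq l<l_0$. For nonreal $\zeta$ with $|\zeta|\leq\lambda+3$, the function $\phi=(H-\zeta)^{-1}\psi$ satisfies
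$$
(H-\zeta)(w_l\phi)=w_l\psi-2\operatorname{div}(\phi\nabla w_l)+\phi\,\Delta w_l .
$$
The resolvent maps $H^{-1}$ to $L^2$ with norm at most $C/|\Im\zeta|$. Hence
$$
\|w_l\phi\|\leq C|\Im\zeta|^{-1}\big(\|e^F\psi\|+\|w_{l+1}\phi\|\big),
$$
and by iteration $\|e^F(H-\zeta)^{-1}\psi\|\leq(C/|\Im\zeta|)^{l_0+1}\|e^F\psi\|$.

The vector $e^F(H-\zeta)^{-1}\psi$ is holomorphic in $\zeta$ outside $[-\lambda,\lambda]$. Multiply it by the power $l_0+1$ of the polynomial $(\zeta^2-(\lambda+1)^2)(\zeta^2-(\lambda+3)^2)$, which is $O(|\Im\zeta|)$ on the boundary of the annulus $\lambda+1\leq|\zeta|\leq\lambda+3$. The maximum principle bounds the vector by $C^m\|e^F\psi\|$ on the circle $|\zeta|=\lambda+2$. By Cauchy's formula, the numbers $a_j=\|e^FH^j\psi\|$ satisfy
\begin{equation}\label{EQ_rough}
a_m\leq C^ma_0 .
\end{equation}

We may assume $H\psi\neq0$, so that all $a_j$ are positive. Let $v_j=e^FH^j\psi$ and $R_j=a_{j+1}/a_j$. Since $H_Fv_{j-1}=v_j$, we have $a_j^2\leq a_{j-1}\|H_F^*v_j\|$. By \eqref{EQ_square} and \eqref{EQ_CF},
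$$
\|H_F^*v_j\|^2\leq a_{j+1}^2+\frac Cm\,(a_{j+1}^2+a_j^2).
$$
Thus $1+R_{j-1}^2\leq(1+C/m)(1+R_j^2)$, and so $1+R_0^2\leq e^C(1+R_j^2)$ for all $j<m$. By \eqref{EQ_rough}, one of these $R_j$ is at most $C$. Hence $R_0$ is bounded. The $H^2$ bound follows from the ellipticity of $H_F$.
\end{proof}

Since $H\psi$ lies in the same spectral subspace, the lemma iterates to $\|e^FH^j\psi\|\leq C^j\|e^F\psi\|$.

\subsection{Convexity along a trajectory}

In this subsection $\psi(t)$ is a nonzero solution of \eqref{EQ_main}, and both $\psi(0)$ and $\psi(T)$ have bounded energy.

\begin{lemma}\label{LEM_mom}
Let $l\geq1$ be an integer such that $\sup_t\int\rho^{l-1}|\psi(t)|^2<\infty$. Set
$$
w_L=\rho^l(1+\rho/L)^{-\max(l-1,1)},\qquad M_L(t)=\int w_L|\psi(t)|^2 .
$$
Then $|M_L(t)-M_L(0)|\leq C$, uniformly in $L\geq1$ and $t\in[0,T]$.
\end{lemma}

\begin{proof}
The derivatives of $w_L$ are $O(\rho^{l-1})$ uniformly in $L$, and they are bounded for fixed $L$. We have $M_L'=2\Im\int\bar\psi\,\nabla w_L\cdot\nabla\psi$, which settles the case $l=1$.

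For $l\geq2$, the function $w_L$ is convex and nondecreasing in $r$. By \eqref{EQ_comm} and \eqref{EQ_sphere},
$$
M_L''=2\Re\langle H\psi,B_{w_L}\psi\rangle-2\int f\cdot\nabla w_L\,|\psi|^2\geq-C(1+|f(t)|).
$$
Lemma \ref{LEM_bern}, with $e^F$ proportional to $\rho^{(l-1)/2}$, bounds $M_L'(0)$ and $M_L'(T)$ uniformly in $L$. Integrating from $0$ bounds $M_L'$ below, and integrating up to $T$ bounds it above.
\end{proof}

By induction on $l$ and monotone convergence, every integer moment which is finite at time $0$ is bounded on $[0,T]$. The next lemma uses the logarithmic convexity computation of Escauriaza, Kenig, Ponce and Vega \cite{EKPV}.

\begin{lemma}\label{LEM_conv}
Assume that $\rho^l\psi(0)\in L^2$ for all $l$. For every $K$ there are $\delta,C>0$ with the following property. Let $F=O(\log\rho)$ be smooth, radial, nondecreasing and constant for $r\leq1$. Suppose that its derivatives of orders $1$ to $4$ are bounded by $K$, and that $F''\geq-\delta F'^2$. If $M(t)=\|e^F\psi(t)\|^2$ satisfies $|M'|\leq KM$ at $t=0$ and at $t=T$, then $M(t)\leq CM(0)$ on $[0,T]$.
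\end{lemma}

\begin{proof}
The function $v=e^F\psi$ solves $i\dot v=(A_F+B_F+f\cdot x)v$. Hence
$$
M'=2\langle v,-iB_Fv\rangle,\qquad M''=4\|B_Fv\|^2+2\mathcal C_F(v)-4\int f\cdot\nabla F\,|v|^2,
$$
with $\mathcal C_F$ given by its integral expression. These identities hold first for bounded $F$. They extend by truncation, because interpolation with the $H^2$ bound gives $\sup_t\|\rho^l\psi(t)\|_{H^1}<\infty$ for every $l$.

By \eqref{EQ_comm} and \eqref{EQ_sphere}, for $\delta\leq1$,
$$
\mathcal C_F(v)\geq-\delta\|2F'\partial_rv\|^2-CM\geq-2\delta\|B_Fv\|^2-C'M .
$$
Also $M'^2\leq4M\|B_Fv\|^2$. So $h=M'/M$ satisfies $h'\geq-\delta h^2-g$, where $g=C(K)(1+|f|)$.

Let $R=K+\|g\|_{L^1}+1$ and choose $\delta$ with $\delta TR^2<1$. On an interval where $|h|\leq R$, the function $h$ decreases by less than $R-K$. It therefore cannot fall from $-K$ to $-R$, nor from $R$ to $K$. Since $h(0)\geq-K$ and $h(T)\leq K$, we get $|h|<R$ on $[0,T]$.
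\end{proof}

Given $0<\beta_1<\beta$, fix a smooth function $\varphi$ on $[0,\infty)$ which vanishes near $0$ and satisfies
$$
0\leq\varphi'\leq\beta,\qquad\varphi''\geq-C\varphi'^2,\qquad\varphi(s)\geq\beta_1s\ \text{ on }[1,2],\qquad\varphi'(s)=1/s\ \text{ for large }s .
$$
For instance, let $\varphi'$ increase quickly from $0$ to $\beta$, stay equal to $\beta$ until $s=2$, and remain positive afterwards. For large integers $m$, the weights
\begin{equation}\label{EQ_Fm}
F_m(x)=m\,\varphi(r/m)
\end{equation}
form an admissible family, with $F_m''\geq-(C/m)F_m'^2$. Lemma \ref{LEM_bern} supplies the endpoint condition of Lemma \ref{LEM_conv}, and we obtain the following.

\begin{proposition}\label{PRO_prop}
If $\rho^l\psi(0)\in L^2$ for all $l$, then $\sup_t\|e^{F_m}\psi(t)\|\leq C\|e^{F_m}\psi(0)\|$ for all large $m$, with $C$ independent of $m$.
\end{proposition}

Notice that $F_m\leq\beta r$ everywhere, and $F_m\geq\beta_1r$ for $m\leq r\leq2m$. In particular, for $\phi\in L^2$,
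\begin{equation}\label{EQ_detect}
\limsup_m\|e^{F_m}\phi\|<\infty\quad\Longrightarrow\quad e^{\beta_0r}\phi\in L^2\ \text{ for all }\beta_0<\beta_1 .
\end{equation}

\section{THE TWO-BODY CASE}\label{SEC_two}

\begin{proposition}\label{PRO_two}
Let $H=-\Delta-Z/r$ on $\R^3$, with $Z>0$. If $\psi(0)\neq0$ is a finite sum of eigenfunctions and $\psi(T)$ has bounded energy, then $f=0$.
\end{proposition}

We use the explicit form of the eigenfunctions. The eigenvalue of level $N\geq1$ is $-\kappa^2$, with $\kappa=Z/(2N)$. Its eigenspace is spanned by products of $e^{-\kappa r}$, a spherical harmonic of order $\ell<N$, and a polynomial in $r$ of degree exactly $N-1$ which depends only on $N$ and $\ell$. So an eigenfunction of level $N$ has the form $e^{-\kappa r}Q$, where
\begin{equation}\label{EQ_hydro}
Q=\sum_{j=0}^{N-1}r^{N-1-j}Q_j(\omega).
\end{equation}
The $Q_j$ are polynomials on the sphere, $\deg Q_j\leq\deg Q_0$, and $Q_0$ determines $Q$.

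The degree of a polynomial on the sphere is the highest order of a spherical harmonic that it contains. Degrees add under multiplication, because the associated graded ring $\mathbf C[\omega]/(\omega_1^2+\omega_2^2+\omega_3^2)$ is an integral domain.

\begin{proof}[Proof of Proposition \ref{PRO_two}]
\emph{Step 1: $\psi(T)$ is a finite sum of eigenfunctions.} By Proposition \ref{PRO_prop} with $\beta$ small, and by \eqref{EQ_detect}, we have $e^{\beta_0r}\psi(T)\in L^2$ for some $\beta_0>0$. Let $g\in L^2(0,\infty)$ be a reduced partial wave of $\psi(T)$, of angular momentum $\ell$.

Let $\phi_\ell(r,E)\sim r^{\ell+1}$ be the regular solution of the radial equation, which is entire in $E$. The transform $\hat g(E)=\int\phi_\ell(r,E)g(r)\dd r$ unitarily diagonalizes the radial operator, with respect to a measure whose support is the spectrum; see \cite{GZ}. This support contains $[0,\infty)$.

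The radial potential tends to zero at infinity. By Gronwall's lemma, $\phi_\ell(r,E)=O(e^{(|\Im\sqrt E|+\varepsilon)r})$ for every $\varepsilon>0$, locally uniformly in $E$. So $\hat g$ is holomorphic on the connected set $\{|\Im\sqrt E|<\beta_0\}$, which contains $(-\beta_0^2,\infty)$. It vanishes for large real $E$, hence identically. Thus $\psi(T)$ lies in the range of $\one_{(-\infty,-\beta_0^2]}(H)$, which has finite dimension.

\emph{Step 2: a sharp bound on $[0,T]$.} Let $N$ be the highest level present in $\psi(0)$, and let $e^{-\kappa r}Q$ be the corresponding component. By \eqref{EQ_hydro}, both endpoint states satisfy $\int_{|x|=r}|\nabla\psi|^2\leq C\int_{|x|=r}|\psi|^2$ for large $r$. So Lemma \ref{LEM_conv} applies to $F=m\log(1+\beta\rho/m)$, uniformly for $0<\beta<\kappa$ and large $m$. Letting $m\to\infty$ gives
\begin{equation}\label{EQ_sharp}
\sup_t\|e^{\beta\rho}\psi(t)\|\leq C\|e^{\beta\rho}\psi(0)\|\leq C'(\kappa-\beta)^{-N-1/2}.
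\end{equation}
In particular, $\psi(T)$ contains no level higher than $N$.

\emph{Step 3: expansion of the tail.} We pass to the Kramers--Henneberger frame and factor out the exponential. With $p,q$ as in \eqref{EQ_pq}, $y=x-q(t)$, and $\gamma(t)=\int_0^t(|p|^2-\kappa^2)$, define $\Phi$ by
$$
\psi(t,x)=e^{-i\gamma(t)-ip(t)\cdot x}\,e^{-\kappa|y|}\,\Phi(t,y).
$$
From now on $y=r\omega$. For large $r$ we have $i\dot\Phi=(L_0+U)\Phi$, where
$$
L_0=-\Delta+2\kappa\partial_r+\frac{2\kappa-Z}{r},\qquad U=\frac Z{|y|}-\frac Z{|y+q(t)|}=\sum_{\ell\geq1}\frac{U_\ell(t,\omega)}{r^{\ell+1}} .
$$
Each $U_\ell(t,\cdot)$ is a spherical harmonic of order $\ell$. Also $L_0Q=0$, and $\Phi(0)-Q$ decays exponentially.

There is a formal solution $Q+\sum_{j\geq2}r^{N-1-j}\xi_j(t,\omega)$ with $\xi_j(0)=0$. Setting $\xi_0=\xi_1=0$, and $Q_j=0$ for $j\geq N$, its coefficients are given by
\begin{equation}\label{EQ_xi}
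i\dot\xi_j=\alpha_j\xi_{j-1}+(\Lambda+\alpha_j')\xi_{j-2}+\sum_{\ell=1}^{j-1}U_\ell\,(Q_{j-1-\ell}+\xi_{j-1-\ell}),
\end{equation}
for some constants $\alpha_j,\alpha_j'$.

Write $D=O_w(r^s)$ if $\int D(t,Ry)\eta(y)\dd y=O(R^s)$ as $R\to\infty$, uniformly for $t\in[0,T]$ and for $\eta$ in bounded subsets of $C_c^\infty(\{1<|y|<2\})$. Taking $\beta=\kappa-1/R$ in \eqref{EQ_sharp} shows that $\Phi=O_w(r^s)$ for some $s$. By integration by parts, $L_0+U$ maps $O_w(r^s)$ to $O_w(r^{s-1})$.

Let $D$ be the difference between $\Phi$ and the formal solution truncated at $j=J$. Then $i\dot D=(L_0+U)D+O(r^{N-2-J})$, and $D(0)$ decays exponentially. Each integration in time gains one power of $r$, until the order of the source is reached. Hence, for every $J$,
\begin{equation}\label{EQ_expansion}
\Phi=Q+\sum_{j=2}^Jr^{N-1-j}\xi_j+O_w(r^{N-2-J}).
\end{equation}

\emph{Step 4: comparison at time $T$.} Let $e^{-\kappa r}\tilde Q$ be the component of level $N$ of $\psi(T)$. Up to an exponentially small term,
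$$
\Phi(T,y)=c\,e^{ip(T)\cdot y}\,e^{\kappa(|y|-|y+q(T)|)}\,\tilde Q(y+q(T)),\qquad|c|=1 .
$$
If $p(T)\neq0$, repeated integration by parts shows that this is $O_w(r^{-s})$ for every $s$. That contradicts \eqref{EQ_expansion}, since $Q_0\neq0$. So $p(T)=0$, and the leading terms give $Q_0=c\,e^{-\kappa q(T)\cdot\omega}\tilde Q_0$.

Suppose $q(T)\neq0$. Restrict this identity to a great circle through the direction of $q(T)$ on which $Q_0\not\equiv0$. It expresses $e^{\kappa|q(T)|\cos\vartheta}$ as a quotient of trigonometric polynomials, which is impossible. So $q(T)=0$ and $Q=c\tilde Q$. Now \eqref{EQ_expansion} shows that $\xi_j(T)=0$ for every $j$.

\emph{Step 5: the multipole moments vanish.} Let $d=\deg Q_0$. Induction in \eqref{EQ_xi} shows that $\deg\xi_j\leq d+j-1$, and that $i\dot\xi_j-U_{j-1}Q_0$ has degree at most $d+j-2$. Since $\xi_j(0)=\xi_j(T)=0$, the product $Q_0\int_0^TU_{j-1}\dd t$ has degree at most $d+j-2$. As degrees add, $\int_0^TU_\ell\dd t=0$ for every $\ell\geq1$. This means that
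$$
\int_0^T\frac{\mathrm dt}{|y+q(t)|}=\frac T{|y|}\qquad\text{for large }|y| .
$$
Both sides are harmonic outside the $C^1$ curve $-q([0,T])$, which contains the origin. The complement of this curve in $\R^3$ is connected and has full measure, so the identity holds in $L^1_{loc}(\R^3)$. Taking the Laplacian, the image of Lebesgue measure on $[0,T]$ under $q$ is $T\delta_0$. Hence $q\equiv0$, and $f=-\ddot q/2=0$.
\end{proof}

\section{PROOF OF THEOREM \ref{THM_main}}\label{SEC_proof}

We argue by induction on $n$. For $n=1,2$ there are no eigenfunctions. For $n=3$ there is a single Coulomb term, which must be attractive, and Proposition \ref{PRO_two} applies.

Let $n>3$ and $\psi(t)=\Upsilon^f_{t,0}\psi_0$. We shall find $Y\in\mathcal Y$, different from $\{0\}$ and $X$, and a trajectory of the subsystem $(H^Y,\pi_Yf)$ which satisfies the hypotheses of the theorem. The induction hypothesis then gives the conclusion. The use of normalized weighted eigenfunctions escaping to infinity goes back to Froese and Herbst \cite{FH}.

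Write $\psi_0=\sum_i\phi_i$, where the $\phi_i\neq0$ are eigenfunctions with distinct eigenvalues $E_i<0$. Each $\phi_i$ is a polynomial in $H$ applied to $\psi_0$. By Lemma \ref{LEM_bern}, on any admissible family,
\begin{equation}\label{EQ_comp}
\|e^F\phi_i\|_{H^2}\leq C\|e^F\psi_0\| .
\end{equation}

\subsection{Choice of the weights}

We claim that there are a number $\beta\geq0$ with $\beta^2+\max_iE_i<0$ and an admissible sequence $(F_k)$ such that the norms $N_k=\|e^{F_k}\psi_0\|$ are finite and
\begin{equation}\label{EQ_choice}
N_k\to\infty,\qquad\sup_t\|e^{F_k}\psi(t)\|\leq CN_k,\qquad|\nabla F_k|\leq\beta+C/\rho .
\end{equation}

Suppose first that $\int\rho^l|\psi_0|^2=\infty$ for some integer $l$, and take the smallest one. Lemma \ref{LEM_mom} gives \eqref{EQ_choice} with $e^{2F_k}=w_k/w_k(0)$ and $\beta=0$.

Suppose now that all moments of $\psi_0$ are finite. Let $\phi_i$ be the component with the largest eigenvalue. By Theorem \ref{THM_decay}, there are numbers $0<\beta_0<\beta_1<\beta<\sqrt{-E_i}$ such that $e^{\beta_0r}\phi_i\notin L^2$. For the weights \eqref{EQ_Fm}, the norms $\|e^{F_m}\psi_0\|$ are unbounded, by \eqref{EQ_detect} and \eqref{EQ_comp}. Proposition \ref{PRO_prop} then gives \eqref{EQ_choice} along a subsequence.

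\subsection{Choice of the subsystem}

Put
$$
v_k(t)=e^{F_k}\psi(t)/N_k,\qquad v_k^i=e^{F_k}\phi_i/N_k .
$$
By \eqref{EQ_comp}, each sequence $(v_k^i)_k$ is bounded in $H^2$. It tends to zero in $H^2_{loc}$, because $N_k\to\infty$. Since $\|v_k(0)\|=1$, we may relabel so that $v_k^1\not\to0$ in $L^2$. We have $(H_{F_k}-E_1)v_k^1=0$, and $\mathcal C_{F_k}(v_k^1)\to0$ by \eqref{EQ_CF}. Hence \eqref{EQ_square} gives
\begin{equation}\label{EQ_weyl}
(A_{F_k}-E_1)v_k^1\to0,\qquad B_{F_k}v_k^1\to0 .
\end{equation}

The sequence $(v_k^1)$ visits $\{0\}$ and does not visit $X$. Let $Y\neq X$ be a maximal visited member of $\mathcal Y$. After extraction, $\|\one_{|y|\leq R_0}v_k^1\|\geq c>0$ for some $R_0$. Set
$$
\lambda_k(z)=\nabla_zF_k(0,z),\qquad P_k=-\Delta_z-2\lambda_k\cdot\nabla_z-|\lambda_k|^2 .
$$
The functions $\lambda_k$ are uniformly bounded, and their derivatives are $O(1/\rho(z))$. Since $F_k$ is radial, we also have
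\begin{equation}\label{EQ_grad}
|\nabla F_k(y,z)-(0,\lambda_k(z))|\leq C|y|/\rho(z).
\end{equation}

For $\eta\in L^2(Y)$, let $\theta_k^\eta(z)=\int\overline{\eta(y)}\,v_k^1(y,z)\dd y$. From \eqref{EQ_weyl}, \eqref{EQ_grad} and Lemma \ref{LEM_inter} we obtain, in $L^2(Y^\perp)$,
\begin{equation}\label{EQ_partial}
\theta_k^{H^Y\eta}+(-\Delta_z-|\lambda_k|^2-E_1)\theta_k^\eta\to0,\qquad\lambda_k\cdot\nabla_z\theta_k^\eta\to0 .
\end{equation}
This holds first for $\eta\in C_c^\infty(Y)$, and then for $\eta\in H^2(Y)$ by density.

After a further extraction, the formula
$$
\langle\eta,D\eta'\rangle=\lim_k\langle\theta_k^{\eta'},\theta_k^\eta\rangle
$$
defines an operator $D\geq0$ on $L^2(Y)$. It is a weak limit of reduced density matrices, so it has finite trace by Fatou's lemma.

The operator $D$ is not zero. Otherwise $(K\otimes1)v_k^1\to0$ for every compact operator $K$ on $L^2(Y)$. The choice $K=\one_{|y|\leq R_0}(1-\varepsilon\Delta_y)^{-1}$ and the $H^2$ bound would then give $c\leq C\varepsilon$ for every $\varepsilon>0$.

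The operator $-\Delta_z-|\lambda_k|^2-E_1$ is symmetric, so \eqref{EQ_partial} shows that $D$ commutes with $H^Y$. An eigenspace of $D$ with positive eigenvalue has finite dimension and reduces $H^Y$. It therefore contains an eigenfunction $\eta_0$ of $H^Y$, say with eigenvalue $\tau$. With $\mu=E_1-\tau$, we get
\begin{equation}\label{EQ_theta0}
\lim_k\|\theta_k^{\eta_0}\|>0,\qquad(-\Delta_z-|\lambda_k|^2-\mu)\theta_k^{\eta_0}\to0,\qquad(P_k-\mu)\theta_k^{\eta_0}\to0 .
\end{equation}
Pair the second relation with $\theta_k^{\eta_0}$ and use \eqref{EQ_choice}. This gives $\beta^2+\mu\geq0$, that is,
$$
\tau\leq E_1+\beta^2<0 .
$$
In particular $Y\neq\{0\}$.

\subsection{Test functions}

Let $\mathcal S$ be the space of sequences $(\theta_k)$ which are bounded in every Sobolev space on $Y^\perp$ and satisfy
$$
\|\one_{|\pi_{Y'}z|\leq R}\,\theta_k\|\to0\qquad\text{for every }R\text{ and every }Y'\in\mathcal Y\text{ with }Y'\supsetneq Y .
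$$
Taking $Y'=X$ shows that these sequences tend to zero locally. The space $\mathcal S$ is stable under differentiation, under translation, and under multiplication by functions which are bounded, with each of their derivatives, uniformly in $k$. On $\mathcal S$, multiplication by a fixed smooth function of $\lambda_k$ commutes with derivatives and translations, up to errors tending to zero.

For $(\theta_k)\in\mathcal S$ and $\eta\in H^2(Y)$, Lemma \ref{LEM_inter} and \eqref{EQ_grad} give
\begin{equation}\label{EQ_split}
H_{F_k}^*(\eta\otimes\theta_k)=H^Y\eta\otimes\theta_k+\eta\otimes P_k\theta_k+o(1)\qquad\text{in }L^2(X).
\end{equation}
Again one starts with $\eta\in C_c^\infty(Y)$ and concludes by density.

Now fix $\theta_k=\chi(-i\nabla_z/R)\,\theta_k^{\eta_0}$. Since $\theta_k^{\eta_0}$ is bounded in $H^2$, we can choose $R$ so large that
\begin{equation}\label{EQ_overlap}
\liminf_k\,\langle\theta_k,\theta_k^{\eta_0}\rangle>0 .
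\end{equation}
The frequency cutoff is convolution with a Schwartz function. So $(\theta_k)\in\mathcal S$, by the maximality of $Y$. The commutators of the cutoff with $\lambda_k$ and $|\lambda_k|^2$ are uniformly bounded operators composed with $\rho(z)^{-1}$. Hence \eqref{EQ_theta0} gives $(P_k-\mu)\theta_k\to0$.

Let $f_z,p_z,q_z$ be the components of $f,p,q$ in $Y^\perp$, and let $\gamma(t)=\int_0^t(\mu+|p_z|^2)$. Define
$$
\theta_k(t,z)=\exp\big(-i\gamma(t)-ip_z(t)\cdot z-\lambda_k(z)\cdot q_z(t)\big)\,\theta_k(z-q_z(t)).
$$
This sequence belongs to $\mathcal S$ for each $t$. If $\lambda_k$ were constant, $(i\partial_t-P_k-f_z\cdot z)\theta_k(t)$ would be exactly the exponential factor times $((\mu-P_k)\theta_k)(z-q_z(t))$. The remaining terms contain a derivative or an increment of $\lambda_k$. Therefore
\begin{equation}\label{EQ_free}
(i\partial_t-P_k-f_z\cdot z)\,\theta_k(t)\to0\qquad\text{in }L^2(Y^\perp),
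\end{equation}
with a bound uniform in $k$ and $t$.

The functions $e^{-ip_z(T)\cdot z}\theta_k(z-q_z(T))$ have their Fourier transforms supported in a fixed ball. Expanding $P_k^j$ and commuting $\lambda_k$ with the derivatives, we find a constant $C$ such that
\begin{equation}\label{EQ_Pj}
\limsup_k\|P_k^j\theta_k(T)\|\leq C^{j+1}\qquad\text{for all }j\geq0 .
\end{equation}

\subsection{The limit trajectory}

By \eqref{EQ_choice}, after a last extraction, the following weak limits exist in $L^2(Y)$:
$$
\Psi^i=\lim_k\int\overline{\theta_k(z)}\,v_k^i(\cdot,z)\dd z,\qquad
\Psi_T=\lim_k\int\overline{\theta_k(T,z)}\,v_k(T,\cdot,z)\dd z .
$$
Set $\Psi_0=\sum_i\Psi^i$. We check three facts.

\emph{The state $\Psi_0$ is a nonzero finite sum of eigenfunctions of $H^Y$.} For $\eta\in H^2(Y)$, formula \eqref{EQ_split} gives
$$
0=\langle(H_{F_k}^*-E_i)(\eta\otimes\theta_k),v_k^i\rangle\longrightarrow\langle(H^Y+\mu-E_i)\eta,\Psi^i\rangle .
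$$
So $H^Y\Psi^i=(E_i-\mu)\Psi^i$, and the $\Psi^i$ are mutually orthogonal. Moreover $\langle\eta_0,\Psi^1\rangle>0$ by \eqref{EQ_overlap}.

\emph{The subsystem steers $\Psi_0$ to $\Psi_T$.} Let $\eta(t)$ be any solution of $i\dot\eta=(H^Y+\pi_Yf\cdot y)\eta$ with $\eta(0)\in H^2(Y)$, and put $\Theta_k(t)=\eta(t)\otimes\theta_k(t)$. The equation for $v_k(t)$ gives
$$
\big|\langle\Theta_k(T),v_k(T)\rangle-\langle\Theta_k(0),v_k(0)\rangle\big|\leq\int_0^T\big\|(i\partial_t-H_{F_k}^*-f\cdot x)\Theta_k\big\|\,\|v_k(t)\|\dd t .
$$
To justify this, test the equation against $\chi(x/L)\Theta_k$ and let $L\to\infty$ with $k$ fixed. The right side tends to zero by \eqref{EQ_choice}, \eqref{EQ_split}, \eqref{EQ_free} and dominated convergence. Hence $\langle\eta(T),\Psi_T\rangle=\langle\eta(0),\Psi_0\rangle$. Since $\eta(0)$ ranges over a dense set and the propagator of the subsystem is unitary, this propagator maps $\Psi_0$ to $\Psi_T$.

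\emph{The state $\Psi_T$ has bounded energy for $H^Y$.} Let $g_k^j=e^{F_k}H^j\psi(T)/N_k$. By Lemma \ref{LEM_bern} and \eqref{EQ_choice}, these functions belong to $H^2$ and $\|g_k^j\|\leq C^{j+1}$. Also $H_{F_k}g_k^j=g_k^{j+1}$. For every $(\tilde\theta_k)\in\mathcal S$ and $\eta\in H^2(Y)$, formula \eqref{EQ_split} gives
$$
\langle H^Y\eta\otimes\tilde\theta_k,g_k^j\rangle=\langle\eta\otimes\tilde\theta_k,g_k^{j+1}\rangle-\langle\eta\otimes P_k\tilde\theta_k,g_k^j\rangle+o(1).
$$
Fix $l\geq1$ and $\eta\in D((H^Y)^l)$. Applying this relation $l$ times, we obtain
$$
\langle(H^Y)^l\eta,\Psi_T\rangle=\lim_k\sum_{j=0}^l\binom lj\big\langle\eta\otimes(-P_k)^{l-j}\theta_k(T),\,g_k^j\big\rangle .
$$
By \eqref{EQ_Pj}, the right side is at most $C^{l+1}\|\eta\|$ in modulus, with $C$ independent of $l$. So $\Psi_T\in D((H^Y)^l)$ and $\|(H^Y)^l\Psi_T\|\leq C^{l+1}$ for every $l$.

The subsystem thus satisfies the hypotheses of Theorem \ref{THM_main}, and $0<\dim Y<n$. By the induction hypothesis there is an index $j$ with $Y_j\subset Y$, $c_j<0$ and $\pi_jf=\pi_j\pi_Yf=0$ almost everywhere. Theorem \ref{THM_main} is proved. \qed

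\end{document}
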